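# On the Convergence of Policy Gradient for LQG Control: An Exact Threshold Set by Reduced-Order Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the plain policy gradient flow solves the linear quadratic Gaussian (LQG) control problem. The answer depends on one number: the best cost achievable with one controller state fewer. From every full-order initialization below this threshold, the flow converges to an optimal controller. Every higher sublevel set contains an open set of initializations from which the flow loses closed-loop stability in finite time, at a suboptimal cost. Consequently, for a plant of order $n\ge2$ on which feedback is useful, convergence from almost every stabilizing initialization holds if and only if no controller of order $n-1$ stabilizes the plant. With more than $n$ controller states it always fails. Finally, a second-order example shows that gradient descent with an Armijo line search can fail in the same way.

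## 1. Introduction

Linear quadratic control is a standard benchmark for the theory of reinforcement learning. When the state is observed, policy gradient converges to the optimal feedback from every stabilizing initialization, although the cost is not convex (Fazel et al., 2018; Mohammadi et al., 2022). Whether a comparable guarantee holds under partial observation, where the policy is itself a dynamical system, is one of the main open questions in this area (Hu et al., 2023).

Work on this question has concentrated on the stationary points of the LQG cost. Tang et al. (2023) proved that controllable and observable stationary points are optimal. They also exhibited suboptimal saddles, and showed that the cost can stay finite as a controller approaches the boundary of the stabilizing set. Zheng et al. (2022) designed perturbations that escape high-order saddles, and Zheng and Tang (2026) showed that the full-order problem has no spurious local minima. Convergence guarantees have required changes to the method. Umenberger et al. (2022) obtain a global one for the special case of filtering, using a regularizer and a reconditioning step, and report failures of plain gradient descent in simulations. Kraisler and Mesbahi (2024) obtain a local one for a Riemannian method. These results leave open whether the unmodified method succeeds from almost every initialization.

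We answer this question for the gradient flow. Let $J_{n-1}$ be the infimum of the cost over controllers with $n-1$ states. Below $J_{n-1}$, a conserved quantity confines each trajectory to a compact set and the flow reaches the optimum. Above $J_{n-1}$, parts of the stability boundary attract open sets of trajectories. These failing trajectories do not approach a saddle: their gradient stays bounded away from zero while a nearly cancelled pole is carried to the imaginary axis.

Section 2 states the problem, introduces the conserved quantity and gives the convergence result. Section 3 studies the stability boundary and shows that the threshold is exact. Section 4 treats gradient descent with line search on an explicit plant, and Section 5 concludes. We sketch each argument after its statement and give complete proofs in the Appendix.

## 2. Policy gradient and dynamic controllers

Consider the plant
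$$\dot x=Ax+Bu+w,\qquad y=Cx+v,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The noises $w,v$ are independent, white and Gaussian, with intensities $W\succeq0$ and $V\succ0$. The cost is the stationary mean of $x^\top Qx+u^\top Ru$, where $Q\succeq0$ and $R\succ0$. As usual, $(A,B)$ and $(A,W^{1/2})$ are controllable, and $(C,A)$ and $(Q^{1/2},A)$ are observable.

A *controller of order $q$* is a triple $K=(A_K,B_K,C_K)$ acting by
$$\dot\xi=A_K\xi+B_Ky,\qquad u=C_K\xi,\qquad \xi\in\mathbb R^q.$$
In particular, all controllers are strictly proper. The only controller of order zero is $u=0$. A controller is *minimal* if it is controllable and observable. Define
$$\mathbf A_K=\begin{bmatrix}A&BC_K\\B_KC&A_K\end{bmatrix},\qquad 
\Phi_K(s)=\begin{bmatrix}I&0\\0&C_K\end{bmatrix}(sI-\mathbf A_K)^{-1}\begin{bmatrix}I&0\\0&B_K\end{bmatrix}.$$
Let $\mathcal K_q$ be the open set of *stabilizing* controllers of order $q$, those with $\mathbf A_K$ Hurwitz. On $\mathcal K_q$ the cost is the real analytic function
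$$J(K)=\|Z_K\|_2^2,\qquad Z_K=\operatorname{diag}(Q,R)^{1/2}\,\Phi_K\operatorname{diag}(W,V)^{1/2}.$$
Here $\|\cdot\|_2$ is the $\mathcal H_2$ norm, and $|\cdot|$ will denote the Euclidean or Frobenius norm.

Put $J_q=\inf_{\mathcal K_q}J$, with $J_q=\infty$ if $\mathcal K_q$ is empty. Appending a disconnected stable state does not change the cost. Together with classical LQG theory (Zhou et al., 1996), this gives
$$J_0\ge J_1\ge\dots\ge J_n=J_{n+1}=\dots=:J^*.$$
We assume throughout that $J_0>J^*$, which excludes only the case in which applying no control is optimal.

The *policy gradient flow* is the maximal solution in $\mathcal K_q$ of
$$\dot K=-\nabla J(K),\qquad K(0)=K_0. \tag{1}$$

The cost is unchanged by the similarities $T\cdot K=(TA_KT^{-1},TB_K,C_KT^{-1})$, so its sublevel sets are unbounded. As in other models with a linear symmetry (Kunin et al., 2021), this invariance also produces a conservation law.

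**Definition.** The *imbalance* of a controller is
$$\mathcal I(K)=A_KA_K^\top-A_K^\top A_K+B_KB_K^\top-C_K^\top C_K .$$

**Proposition 1.** *The imbalance is constant along every solution of (1).*

For deep linear networks, conserved imbalances turn a bound on the end-to-end map into a bound on the weights, after which Łojasiewicz's theorem gives convergence (Bah et al., 2022; de Oliveira et al., 2025). That argument needs a cost that is proper as a function of the end-to-end map. The LQG cost has this property below the level $J_{q-1}$.

**Theorem 2.** *Let $q\ge1$ and let $K_0\in\mathcal K_q$ satisfy $J(K_0)<J_{q-1}$. Then the solution of (1) exists for all $t\ge0$ and converges to a minimal stationary point in $\mathcal K_q$. If $q=n$, the limit is globally optimal.*

A sequence of controllers with bounded cost can degenerate, up to similarity, only by losing a state, and the hypothesis forbids this. The imbalance then bounds the remaining similarity transformation. Optimality of the limit follows from Tang et al. (2023).

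We next show that the level $J_{q-1}$ cannot be raised.

## 3. Analysis of the stability boundary

### 3.1 Loss of stability in finite time

Call $K^\circ$ a *boundary controller* if $0$ is a simple eigenvalue of $\mathbf A_{K^\circ}$ and all other eigenvalues have negative real part. For $K$ near $K^\circ$, write $-\mu(K)$ for the eigenvalue near zero. Such a $K$ is stabilizing exactly when $\mu(K)>0$.

**Proposition 3.** *Near a boundary controller there are analytic functions $F(K)\in\mathbb R$, $\pi(K)\in\mathbb R^m$ and $\Sigma(K)\succeq0$ such that*
$$J=F+\varphi,\qquad \varphi=\frac{\pi^\top\Sigma\,\pi}{\mu},\qquad\text{wherever }\mu>0. \tag{2}$$

The proof separates the slow mode from the rest of the closed loop. The vector $\pi$ measures how visible this mode is in the cost.

**Definition.** A boundary controller $K^\circ$ is a *trap* if the following hold at $K^\circ$:

1. $\pi=0$ and $\Sigma\succ0$.
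2. The gradients $\nabla\mu,\nabla\pi_1,\dots,\nabla\pi_m$ are linearly independent.
3. The orthogonal projection $k\nabla\mu+\sum_ih_i\nabla\pi_i$ of $\nabla F$ onto their span satisfies
$$4k>h^\top\Sigma^{-1}h. \tag{3}$$

**Proposition 4.** *Let $K^\circ$ be a trap and let $\varepsilon>0$. There is a nonempty open set of stabilizing initializations from which the solution of (1) converges in finite time to a controller that is not stabilizing. Along these solutions, $|K-K^\circ|<\varepsilon$ and $|J-F(K^\circ)|<\varepsilon$.*

Condition (3) says that the cost grows linearly in every stabilizing direction orthogonal to the manifold $\{\mu=0,\pi=0\}$. The distance to this manifold therefore decreases at a rate bounded away from zero. The mechanism is the finite identification of an active manifold, known from nonsmooth optimization (Hare and Lewis, 2004). Here the identified manifold lies outside the feasible set.

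Orthogonality is not preserved by similarities, so being a trap depends on the state coordinates of the controller. A trap need not be a local minimum in any sense.

### 3.2 Exactness of the threshold

**Theorem 5.** *Let $q\ge2$ and $\gamma>J_{q-1}$. There is a nonempty open set of minimal controllers $K_0\in\mathcal K_q$, with $J(K_0)<\gamma$, for which the solution of (1) has a finite maximal time $t^*$. As $t\uparrow t^*$, the solution converges to a controller that is not stabilizing, and*
$$\lim_{t\uparrow t^*}J(K(t))>J^*.$$

We first maximize $\operatorname{tr}A_K$ over a sublevel set of lower-order controllers. The gradient of the cost at the maximizer has the simple form $(\kappa I,0,0)$. We then attach an unobservable integrator and choose state coordinates in which (3) holds.

**Corollary 6.** *For $q=n\ge2$, the following are equivalent:*

1. *The flow converges to an optimal controller from every stabilizing initialization.*
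2. *It does so from almost every stabilizing initialization.*
3. *No controller of order $n-1$ stabilizes the plant.*

*For $q>n$, the second statement is always false, and open sets of failing initializations exist with cost arbitrarily close to $J^*$.*

Both alternatives occur. For the integrator chain $1/s^n$, a controller of order $n-1$ leaves the coefficient of $s^{n-1}$ in the closed-loop characteristic polynomial equal to zero. For the plant $1/(s-1)^2$ of Doyle (1978), a first-order controller gives a polynomial $s^3+(a-2)s^2+(1-2a)s+b$, which is never Hurwitz. On these plants the flow always finds the optimum.

The third condition fails for every stable plant. It also fails if $A$ is cyclic and $\operatorname{rank}C\ge2$. In that case one input direction controls the plant, and a reduced-order observer followed by a fast first-order low-pass filter gives a stabilizing controller of order $n-\operatorname{rank}C+1$. By duality the same holds if $\operatorname{rank}B\ge2$. On all these plants, any random initialization with a positive density on $\mathcal K_n$ fails with positive probability.

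## 4. Gradient descent with line search: a second-order example

A line search rejects destabilizing steps, so one might expect it to remove the problem. Fix $\sigma\in(0,1)$ and $\bar\eta>0$. An *Armijo sequence* is a sequence of stabilizing controllers satisfying
$$K_{j+1}=K_j-\eta_j\nabla J(K_j),\qquad J(K_{j+1})\le J(K_j)-\sigma\eta_j|\nabla J(K_j)|^2,\qquad 0<\eta_j\le\bar\eta. \tag{4}$$
*Backtracking* takes the first admissible step in a fixed geometric sequence decreasing from $\bar\eta$.

Consider the problem
$$A=\begin{bmatrix}-1&0\\0&-2\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=\begin{bmatrix}1&-2\end{bmatrix},\quad Q=W=\begin{bmatrix}2&0\\0&4\end{bmatrix},\quad R=V=1, \tag{5}$$
and, for $\theta\ge1$, the boundary controller $K^\theta$ given by
$$A_K=\begin{bmatrix}-1&0\\-\theta&0\end{bmatrix},\qquad B_K=\begin{bmatrix}0\\\theta\end{bmatrix},\qquad C_K=\begin{bmatrix}1&0\end{bmatrix}.$$
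The controllers $K^\theta$ are similar to one another and have different imbalances.

**Theorem 7.** *For problem (5), $J^*<J_0=6$ and every $K^\theta$ is a trap. Moreover, for every $\sigma\in(0,1)$ there is $\bar\eta>0$ with the following property. For each $\varepsilon>0$ there is a nonempty open subset of $\mathcal K_2$ from which every Armijo sequence converges and satisfies $J(K_j)>6-\varepsilon$ for all $j$. Under backtracking, the limit is not stabilizing.*

For large $\theta$, the gradient near $K^\theta$ has norm at least of order $\theta$, whereas the cost can fall below $6$ only with bounded slope. The sufficient decrease condition then bounds the total distance travelled. Multiplying $Q$ and $R$ by a small constant gives the same conclusion for any prescribed $\bar\eta$.

## 5. Conclusion

The policy gradient flow for full-order LQG control succeeds on the whole sublevel set $\{J<J_{n-1}\}$. For $n\ge2$ it fails on an open subset of every higher sublevel set, and adding controller states lowers the threshold to the optimal cost. Since the failure occurs away from stationary points, excluding spurious minima and avoiding saddles cannot by themselves yield a global guarantee.

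Our results give no quantitative lower bound on the probability of failure. The open sets we construct lie near the stability boundary and may be small. The line search result concerns a specific plant, while the results for the flow hold for all plants under the stated assumptions.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

For symmetric $X$, let $\mathcal D_XK=(XA_K-A_KX,\ XB_K,\ -C_KX)$ be the derivative of $e^{tX}\cdot K$ at $t=0$. The operator $\mathcal D_X$ is self-adjoint, and $\langle\mathcal D_XK,K\rangle=\langle X,\mathcal I(K)\rangle$. Invariance of $J$ gives $\langle\mathcal D_XK,\nabla J(K)\rangle=0$. Along (1), therefore,
$$\frac{d}{dt}\langle X,\mathcal I(K)\rangle=-2\langle\mathcal D_XK,\nabla J(K)\rangle=0.$$
Since $\mathcal I(K)$ is symmetric, it is constant. $\square$

### A.2 Proof of Theorem 2

We first prove compactness up to similarity and then bound the similarities. The first step uses the closed-loop identities of Wang et al. (2019) and a limiting argument familiar from rational approximation (Baratchart, 1986). The second uses the convexity of the squared norm along orbits (Kempf and Ness, 1979; Helmke, 1993).

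We also use standard realization theory (Sontag, 1998). A matrix sequence whose Hankel matrix has rank $r$ has a minimal realization of order $r$, unique up to similarity. Given a nonsingular $r\times r$ minor, the Ho–Kalman formulas express such a realization continuously in finitely many terms of the sequence.

**Lemma 8.** *Let $q\ge1$ and $\gamma<J_{q-1}$. Every controller in $\mathcal S=\{K\in\mathcal K_q:J(K)\le\gamma\}$ is minimal. Every sequence in $\mathcal S$ has a subsequence that converges in $\mathcal S$ after suitable similarities.*

*Proof.* By the Kalman decomposition, the minimal part of a stabilizing controller is stabilizing and has the same cost. This proves the first claim.

Let $K_j=(A_j,B_j,C_j)\in\mathcal S$ and $\Phi_j=\Phi_{K_j}$. By definition,
$$\begin{bmatrix}sI-A&-B\end{bmatrix}\Phi_j=\begin{bmatrix}I&0\end{bmatrix},\qquad 
\Phi_j\begin{bmatrix}sI-A\\-C\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}.$$
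Choose $L$ with $A-LQ^{1/2}$ Hurwitz. The block rows $\Phi_j^x,\Phi_j^u$ then satisfy
$$\Phi_j^x=(sI-A+LQ^{1/2})^{-1}\big([I\ \ 0]+B\Phi_j^u+LQ^{1/2}\Phi_j^x\big).$$
As $R\succ0$, the cost bound gives a uniform bound on $\|\Phi_j\operatorname{diag}(W,V)^{1/2}\|_2$. The transposed argument, using the second identity, gives $\|\Phi_j\|_2\le c_0$. Hence $|\Phi_j(s)|\le c_0/\sqrt{2\operatorname{Re}s}$.

By Montel's theorem, a subsequence converges locally uniformly on $\operatorname{Re}s>0$ to some $\Phi_\infty$. Fatou's lemma on vertical lines shows that $\Phi_\infty\in\mathcal H_2$ and that its weighted squared norm is at most $\gamma$.

The transfer function of $K_j$ is
$$H_j=\Phi_j^{uv}(I+C\Phi_j^{xv})^{-1},$$
where $\Phi_j^{xv},\Phi_j^{uv}$ are the blocks of the second block column. On some half-plane $\operatorname{Re}s>s_0$, the $H_j$ are therefore analytic, uniformly $O((\operatorname{Re}s)^{-1/2})$, and converge locally uniformly to some $H_\infty$.

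Fix a real $s_1>s_0$. By minimality, $N_j=(s_1I-A_j)^{-1}$ exists, and
$$H_j(s_1-z)=C_j(I-zN_j)^{-1}N_jB_j.$$
The Taylor coefficients in $z$ have Hankel rank $q$, so their limits have Hankel rank $r\le q$. Write $H_\infty(s_1-z)=C'(I-zN)^{-1}B'$ minimally, with $N$ of order $r$. A nilpotent block of $N$ would contribute a nonzero polynomial, contradicting $H_\infty(s)\to0$ as $s\to+\infty$. Thus $N$ is invertible, and
$$K_\infty=(s_1I-N^{-1},\ N^{-1}B',\ C')$$
is a minimal controller with transfer function $H_\infty$.

For large real $s$, the closed-loop map depends continuously on the value of the controller's transfer function. Hence $\Phi_{K_\infty}=\Phi_\infty\in\mathcal H_2$.

The realization defining $\Phi_{K_\infty}$ is minimal. Indeed, an unobservable eigenvector has zero plant component and so is an unobservable eigenvector of $K_\infty$. The argument for controllability is dual. It follows that $K_\infty$ is stabilizing, with $J(K_\infty)\le\gamma$.

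Since $\gamma<J_{q-1}$, we must have $r=q$. Continuity of the Ho–Kalman formulas and uniqueness of minimal realizations now give the second claim. $\square$

**Lemma 9.** *Suppose that $\tilde K_j$ converges to a minimal controller $\tilde K$ and that $\mathcal I(T_j\cdot\tilde K_j)$ is bounded. Then $T_j$ and $T_j^{-1}$ are bounded.*

*Proof.* Write $T_j=O_je^{t_jX_j}$, with $O_j$ orthogonal, $X_j$ symmetric, $|X_j|=1$ and $t_j\ge0$. Orthogonal similarities preserve $|\mathcal I|$. Suppose that $t_j\to\infty$ and $X_j\to X$ along a subsequence.

The function $\psi_j(t)=|e^{tX_j}\cdot\tilde K_j|^2$ is a nonnegative combination of exponentials, hence convex. Its derivative at $t_j$ equals $2\langle X_j,\mathcal I(e^{t_jX_j}\cdot\tilde K_j)\rangle$ and is bounded. Therefore $\psi(t)=|e^{tX}\cdot\tilde K|^2$ has derivative bounded above on $[0,\infty)$, and it contains no growing exponential.

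Work in an eigenbasis of $X$, with eigenvalues $\lambda_i$. Then $\tilde A_{il}=0$ when $\lambda_i>\lambda_l$, row $i$ of $\tilde B$ vanishes when $\lambda_i>0$, and column $i$ of $\tilde C$ vanishes when $\lambda_i<0$.

If some $\lambda_i>0$, the eigenvectors with $\lambda_l\le0$ span a proper $\tilde A$-invariant subspace containing the range of $\tilde B$. If some $\lambda_i<0$, those with $\lambda_l<0$ span a nonzero $\tilde A$-invariant subspace of $\ker\tilde C$. Both contradict minimality, and $X\ne0$. $\square$

Apply Lemma 8 with $\gamma=J(K_0)$. By Proposition 1 and Lemma 9, every sequence on the trajectory has a subsequence converging in $\mathcal S$. The trajectory is thus relatively compact in $\mathcal K_q$ and exists for all time.

A relatively compact trajectory of an analytic gradient flow converges to a stationary point (Łojasiewicz, 1984). This point lies in $\mathcal S$ and is therefore minimal. Under our assumptions, every minimal stationary point of $J$ in $\mathcal K_n$ is globally optimal (Tang et al., 2023, Theorem 4.3). $\square$

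### A.3 Proof of Proposition 3

Choose analytic right and left eigenvectors $\zeta=(\zeta_x,\zeta_\xi)$ and $\zeta'=(\zeta'_x,\zeta'_\xi)$ of $\mathbf A_K$ for the eigenvalue $-\mu$, with $\zeta'^\top\zeta=1$. Put $u=C_K\zeta_\xi$ and
$$\mathbf c=(Q^{1/2}\zeta_x,\ R^{1/2}u),\qquad \mathbf b=(W^{1/2}\zeta'_x,\ V^{1/2}B_K^\top\zeta'_\xi).$$
Then $Z_K(s)=Z_K^0(s)+\mathbf c\mathbf b^\top/(s+\mu)$. The function $Z_K^0$ depends analytically on $K$, and its poles stay in a compact subset of the open left half-plane. Integrating the squared impulse response gives
$$J=F+\frac{|\mathbf b|^2|\mathbf c|^2}{2\mu},\qquad F:=\|Z_K^0\|_2^2+2\mathbf c^\top Z_K^0(\mu)\mathbf b .$$

Fix $M$ with $A-BM$ invertible, and define $\pi=u+M\zeta_x$. The plant rows of the eigenvector equation give
$$\zeta_x=-(\mu I+A-BM)^{-1}B\pi,\qquad u=\pi-M\zeta_x. \tag{6}$$
Thus $\mathbf c=E(\mu)\pi$ for an analytic matrix $E$, and (2) holds with $\Sigma=\frac12|\mathbf b|^2E^\top E$. $\square$

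We record two consequences of this construction.

First, $E(0)$ is injective. If $E(0)\pi=0$, the vectors in (6) satisfy $u=0$, $Q^{1/2}\zeta_x=0$ and $A\zeta_x=0$. Observability gives $\zeta_x=0$, so $\pi=0$. Hence $\Sigma(K^\circ)\succ0$ whenever $\mathbf b(K^\circ)\neq0$.

Second, $\mu$ and $F$ are invariant under similarities. So are $\pi$ and $\Sigma$ when the eigenvectors are transformed along with the controller. Rescaling $\zeta$ rescales $\pi$, $\Sigma$ and $h$ without affecting (3).

### A.4 Proof of Proposition 4

Write $z=(\mu,\pi)$, let $Dz$ be its Jacobian, and set
$$G=Dz\,Dz^\top,\qquad d=(z^\top G^{-1}z)^{1/2},\qquad\chi=\mu+\varphi .$$
For small $\rho>0$, consider the open set
$$\mathcal N_\rho=\{K:\ |K-K^\circ|<\rho,\ \mu>0,\ \varphi<\rho\}.$$
It is nonempty because $z$ is a submersion.

On $\mathcal N_\rho$ we have $|\pi|^2=O(\mu\varphi)$. Consequently $|z|=O(\chi)$ and $|z|^2=O(\mu\chi)$. Differentiating (2) and $d^2$ gives
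$$\nabla J=\nabla F+Dz^\top\begin{pmatrix}-\varphi/\mu\\2\Sigma\pi/\mu\end{pmatrix}+O(\varphi),\qquad 
d\,\nabla d=Dz^\top G^{-1}z+O(|z|^2).$$
In particular $|\nabla J|=O(\chi/\mu)$, so $|z|^2|\nabla J|=O(\chi^2)$. The inner product of $z$ with the displayed column vector is $\varphi$. Also $G^{-1}Dz\nabla F=(k,h)$ at $K^\circ$. It follows that
$$d\,\langle\nabla d,\nabla J\rangle=\Psi(z)+O(\rho\chi),\qquad 
\Psi(z):=k\mu+h^\top\pi+\frac{\pi^\top\Sigma(K^\circ)\pi}{\mu}.$$

By (3), $\mu\Psi(z)$ is a positive definite quadratic form in $z$. Thus $\Psi$ is bounded below by a positive multiple of $\chi$, and
$$\Lambda:=\inf_{z:\,\mu>0}\frac{\Psi(z)}{(z^\top G(K^\circ)^{-1}z)^{1/2}}>0.$$
Since $|\nabla d|=1+O(\rho)$, for sufficiently small $\rho$ we obtain
$$\langle\nabla d,\nabla J\rangle\ge\Lambda/2\qquad\text{and}\qquad|\nabla J|\ge\Lambda/2\qquad\text{on }\mathcal N_\rho. \tag{7}$$

Take $K_0\in\mathcal N_\delta$ with $\delta$ much smaller than $\rho$. While the solution stays in $\mathcal N_\rho$, we have $\dot d\le-\Lambda/2$. The elapsed time is therefore at most $2d(K_0)/\Lambda=O(\delta)$. By Cauchy–Schwarz, the length travelled up to time $t$ is at most
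$$\sqrt{t\,\big(J(K_0)-J(K(t))\big)}=O(\sqrt\delta).$$
Moreover,
$$\varphi(K(t))\le J(K_0)-F(K(t))=O(\sqrt\delta).$$

For small $\delta$, neither $|K-K^\circ|$ nor $\varphi$ can reach $\rho$. The solution thus stays in $\mathcal N_\rho$ throughout its interval of existence, which must be finite. Having finite length, it converges. The limit is not stabilizing, since otherwise the solution could be continued.

Both $|K-K^\circ|$ and $|J-F(K^\circ)|$ are $O(\sqrt\delta)$ along the solution, so they are less than $\varepsilon$ for small $\delta$. $\square$

### A.5 Proof of Theorem 5

We choose a lower-order controller, compute the effect of attaching an integrator, and then select coordinates that produce a trap.

We may assume $m\le p$. Indeed, the isometry $K\mapsto(A_K^\top,C_K^\top,B_K^\top)$ identifies our problem with the one for the plant $(A^\top,C^\top,B^\top)$ in which $(Q,R)$ and $(W,V)$ are exchanged.

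**Lemma 10.** *There is a minimal stabilizing controller $\bar K=(\bar A,\bar B,\bar C)$ of some order $1\le r\le q-1$, and a number $\kappa>0$, such that*
$$J^*<J(\bar K)<\gamma,\qquad\bar A\neq0,\qquad\nabla J(\bar K)=(\kappa I,0,0).$$

*Proof.* We first show that $J_1<J_0$ if $J_0$ is finite. In this case $A$ is Hurwitz. Let $Z_0$ be the weighted map of the zero controller. Then $Z_K=Z_0+Z_1\Phi_K^{uv}Z_2$, where
$$Z_1=\begin{bmatrix}Q^{1/2}(sI-A)^{-1}B\\R^{1/2}\end{bmatrix},\qquad Z_2=\begin{bmatrix}C(sI-A)^{-1}W^{1/2}&V^{1/2}\end{bmatrix}.$$
Since $J^*<J_0$, the bounded linear functional $Y\mapsto\langle Z_0,Z_1YZ_2\rangle$ on $\mathcal H_2$ is nonzero. The functions $e\beta^\top/(s+\alpha)$ with $\alpha>0$ span a dense subspace, so the functional is negative on one of them. The controller $(-\alpha,\beta^\top,te)$ has $\Phi^{uv}=te\beta^\top/(s+\alpha)+O(t^2)$. Its cost is below $J_0$ for small $t>0$.

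Let $r$ be the least index with $J_r=J_{q-1}$. Since $J_{q-1}$ is finite and $q\ge2$, we have $r\ge1$ and $J_r<J_{r-1}$.

For $\gamma'\in(J_r,\min\{\gamma,J_{r-1}\})$, Lemma 8 shows that $\operatorname{tr}A_K$ attains a maximum on $\{K\in\mathcal K_r:J\le\gamma'\}$. This maximum is strictly increasing in $\gamma'$, because a higher level allows a small positive multiple of $I$ to be added to $A_K$. By Sard's theorem, we may choose a regular value $\gamma'$ of $J|_{\mathcal K_r}$ for which the maximum is nonzero.

A maximizer $\bar K$ is minimal and has $\bar A\ne0$. The constraint is active, so $J(\bar K)=\gamma'>J^*$. The Lagrange condition gives the stated gradient. $\square$

Consider controllers of order $r+1$ of the form
$$A_K=\begin{bmatrix}\bar A&f\\\ell^\top&a\end{bmatrix},\qquad B_K=\begin{bmatrix}\bar B\\\beta^\top\end{bmatrix},\qquad C_K=\begin{bmatrix}\bar C&e\end{bmatrix}. \tag{8}$$
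We call $(f,a,e)$ the *last column*. For each $(\ell,\beta)\in\mathbb R^r\times\mathbb R^p$, setting the last column to zero gives a boundary controller $K^\circ$. Its eigenvector $\zeta$ is the last basis vector, and near $K^\circ$ we normalize the last coordinate of $\zeta$ to be one. Then $\pi(K^\circ)=0$ and $F(K^\circ)=J(\bar K)$. Define
$$\mathbf t_v=(\bar Av,\ \ell^\top v,\ \bar Cv)\quad(v\in\mathbb R^r),\qquad 
\mathcal U=\{(\bar A^\top\nu,\bar B^\top\nu):\nu\in\mathbb R^r\}.$$
By minimality of $\bar K$, the map $v\mapsto\mathbf t_v$ is injective and $\dim\mathcal U=r$.

**Lemma 11.** *At $K^\circ$ the following hold.*

*(i) The differential $(d\mu,d\pi)$ is onto and depends only on the last column. Its kernel there is $\{\mathbf t_v:v\in\mathbb R^r\}$, and it maps $(0,-1,0)$ to $(1,0)$.*

*(ii) On the last column, $dF(f,a,e)=g_1^\top f+g_2^\top e$, where $g_1,g_2$ depend linearly on $(\ell,\beta)$.*

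*(iii) $g_1^\top\bar Av+g_2^\top\bar Cv=\kappa\,\ell^\top v$ for every $v$.*

*(iv) If $(\ell,\beta)\in\mathcal U$, then $g_2=0$. If $(\ell,\beta)\notin\mathcal U$, then $\Sigma\succ0$.*

*Proof.* Whenever $f=0$ and $e=0$, we have $\mu=-a$ and $\pi=0$, and $F$ is the cost of the upper block.

(i) The preceding observation leaves only the kernel and the rank to be determined. Suppose that a last-column variation has $d\mu=0$ and $d\pi=0$. By (6), $d\zeta_x=0$ and $du=0$. Write $d\zeta_\xi=(-v,0)$. The equation $du=0$ gives $e=\bar Cv$. The controller rows of the differentiated eigenvector equation give $f=\bar Av$ and $a=\ell^\top v$.

The kernel is thus contained in the $r$-dimensional space $\{\mathbf t_v\}$. The last column has dimension $r+1+m$ and the target has dimension $1+m$. Hence the kernel equals this space and the map is onto.

(ii) At $f=0$, $e=0$ and small $a<0$, we have $\nabla F=\nabla J$, because $\pi=0$. A variation $(f,0,e)$ changes the controller's transfer function to first order by
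$$\big(\bar C(sI-\bar A)^{-1}f+e\big)\,\frac1{s-a}\,\big(\ell^\top(sI-\bar A)^{-1}\bar B+\beta^\top\big).$$
This is linear in $(\ell,\beta)$, and so are the resulting first variations of $Z_K$ and $J$. Let $a\uparrow0$.

(iii) Differentiate the similarity $\begin{bmatrix}I&tv\\0&1\end{bmatrix}$ at $t=0$. It changes $\bar A$ by $v\ell^\top$, $\bar B$ by $v\beta^\top$, and the last column by $-\mathbf t_v$. Invariance of $F$ and Lemma 10 give $dF(\mathbf t_v)=\kappa\ell^\top v$.

(iv) Suppose that $(\ell,\beta)=(\bar A^\top\nu,\bar B^\top\nu)$. The controller with last column $(0,0,e)$ then has the same transfer function as $(\bar A,\bar B,\bar C+e\nu^\top)$. For small $e$, the value of $F$ is the cost of the latter controller. Hence $g_2=\nabla_{C_K}J(\bar K)\nu=0$.

Finally, suppose that $\mathbf b=0$. Then $B_K^\top\zeta'_\xi=0$ and $W^{1/2}\zeta'_x=0$, and the left eigenvector equation gives $A^\top\zeta'_x=0$. Controllability yields $\zeta'_x=0$, and then $A_K^\top\zeta'_\xi=0$. By the normalization, $\zeta'_\xi=(-\nu,1)$ for some $\nu$. These equations say that $(\ell,\beta)=(\bar A^\top\nu,\bar B^\top\nu)\in\mathcal U$. $\square$

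**Lemma 12.** *For some $(\ell,\beta)$, the controller $K^\circ$ is similar to a trap.*

*Proof.* Apply the similarity $\operatorname{diag}(P^{1/2},\omega^{1/2})$, where $P\succ0$ and $\omega>0$. Equivalently, keep the coordinates (8) and the functions $F,\mu,\pi,\Sigma$, and change the inner product. The last column remains orthogonal to the other blocks. Up to a common factor, its squared norm becomes
$$f^\top Pf+\omega a^2+|e|^2 .$$

Let $\Delta(\mu',\pi')$ be the variation of least norm with $(d\mu,d\pi)=(\mu',\pi')$. It lies in the last column and is orthogonal to every $\mathbf t_v$. By the definition of $k$ and $h$,
$$dF(\Delta(\mu',\pi'))=k\mu'+h^\top\pi'.$$

We have $\Delta(1,0)=(0,-1,0)+\mathbf t_v$, where orthogonality gives
$$\Gamma v=\omega\ell,\qquad\Gamma=\bar A^\top P\bar A+\omega\ell\ell^\top+\bar C^\top\bar C\succ0 .$$
By Lemma 11(iii),
$$k=\kappa\omega\,\ell^\top\Gamma^{-1}\ell\ \ge\ \kappa\omega|\ell|^2/|\Gamma|. \tag{9}$$

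The matrix $\Sigma$ does not depend on $P$ or $\omega$. It therefore suffices to fix $(\ell,\beta)\notin\mathcal U$ with $\ell\ne0$ and to make $|h|^2/k$ arbitrarily small. We use the fact that whenever $g^\top w>0$, some $P\succ0$ satisfies $Pw=g$. The kernel of the linear map $(\ell,\beta)\mapsto g_2$ contains $\mathcal U$, which leaves two cases.

*Case 1: the kernel is larger than $\mathcal U$.* Since $\bar A\neq0$, the condition $\ell=0$ defines a proper subspace of the kernel. So does $\mathcal U$. Choose $(\ell,\beta)$ in the kernel and outside both subspaces.

Lemma 11(iii) gives $g_1^\top\bar A\ell=\kappa|\ell|^2>0$. Choose $P_0\succ0$ with $P_0\bar A\ell=g_1$, and take $P=\tau P_0$ and $\omega=1$, with $\tau\to\infty$. Fix $\pi'$ and write $\Delta(0,\pi')=(f,a,e)$. Orthogonality to $\mathbf t_\ell$ gives
$$h^\top\pi'=g_1^\top f=-\frac{a|\ell|^2+e^\top\bar C\ell}{\tau}.$$

To bound the numerator, choose a last-column variation $(f_0,a_0,e_0)$ that minimizes $f_0^\top P_0f_0$ subject to $(d\mu,d\pi)=(0,\pi')$. This choice is independent of $\tau$. Comparing it with the variation of least norm gives $a^2+|e|^2\le a_0^2+|e_0|^2$. Thus $h=O(1/\tau)$. By (9), $k$ is at least a positive multiple of $1/\tau$, so $|h|^2/k\to0$.

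*Case 2: the kernel equals $\mathcal U$.* The map $(\ell,\beta)\mapsto g_2$ then has rank $p\ge m$, so it is onto. Choose $(\ell_0,\beta_0)\in\mathcal U$ with $\ell_0\ne0$. Choose $v_0$ with $\ell_0^\top v_0>0$ and $\bar Cv_0\ne0$, and choose $(\ell_1,\beta_1)$ whose image is $\bar Cv_0$. For $t>0$, set
$$(\ell,\beta)=(\ell_0,\beta_0)+t(\ell_1,\beta_1),\qquad v=tv_0 .$$
Then $g_2=\bar Cv\ne0$, so $(\ell,\beta)\notin\mathcal U$. Fix $t$ small enough that $\ell\ne0$ and
$$g_1^\top\bar Av=\kappa\ell^\top v-|\bar Cv|^2>0 .$$

Fix $P\succ0$ with $P\bar Av=g_1$, and let $\omega\to0$. For $\Delta(0,\pi')=(f,a,e)$, orthogonality to $\mathbf t_v$ gives
$$h^\top\pi'=g_1^\top f+g_2^\top e=-\omega a\,\ell^\top v .$$
Comparison with any fixed feasible variation shows that $f$ and $e$ stay bounded. The equation $d\mu=0$ determines $a$ linearly from them, so $a$ stays bounded too. Thus $h=O(\omega)$. By (9), $k$ is at least a positive multiple of $\omega$, and again $|h|^2/k\to0$. $\square$

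If $r+1<q$, take the direct sum of this trap with the disconnected controller $(-I,0,0)$ of order $q-r-1$. Reversing the sign of the added states fixes the resulting controller and preserves $F$, $\mu$ and $\pi$. Their gradients therefore vanish in all entries that couple the added states to the other states, the input or the output. They also vanish in the added diagonal block, which has no effect while those couplings are zero. Hence $k$, $h$ and $\Sigma$ are unchanged, and the direct sum is a trap of order $q$.

At this trap, $F=J(\bar K)\in(J^*,\gamma)$. Apply Proposition 4 with $\varepsilon<\min\{F-J^*,\gamma-F\}$, and intersect the resulting open set with the open dense set of minimal controllers. $\square$

### A.6 Proof of Corollary 6

The first statement implies the second. If the third fails, then $J_{n-1}<\infty$, and Theorem 5 contradicts the second. If the third holds, then $J_{n-1}=\infty$, and Theorem 2 gives the first. For $q>n$, apply Theorem 5 with $J_{q-1}=J^*$. $\square$

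### A.7 Proof of Theorem 7

We compute the quantities of Proposition 3 at $K^\theta$, and then bound the length of an Armijo sequence.

The plant has transfer function
$$H_0(s)=\frac1{s+1}-\frac2{s+2},\qquad H_0(0)=0,\qquad H_0(1)=-\frac16 .$$
The equations $AX+XA^\top+W=0$ and $A^\top Y+YA+Q=0$ are solved by $X=Y=I$. Thus $J_0=\operatorname{tr}Q=6$. At the zero transfer function, the derivative of the cost in the direction $1/(s+\alpha)$ is
$$2B^\top Y(\alpha I-A)^{-1}XC^\top=2H_0(\alpha). \tag{10}$$
This is nonzero at $\alpha=1$, so $J^*<6$.

Use the last-column notation $(f,a,e)$ of (8), write $b$ for the first entry of $B_K$, and take $M=0$ in (6). Differentiating the eigenvector equation, and using $H_0(0)=0$, gives
$$d\mu=\theta\,df-da,\qquad d\pi=df+de .$$
At $\mu=0$, (6) gives $\zeta_x=(1,\tfrac12)\pi$, so $|\mathbf c|^2=4\pi^2$. At $K^\theta$, the left eigenvector has $\zeta'_x=\theta(1,-1)$ and $B_K^\top\zeta'_\xi=\theta$, so $|\mathbf b|^2=7\theta^2$. Hence $\Sigma=14\theta^2$.

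Now replace the zero diagonal entry of $A_K$ by a small $a<0$. The controller's transfer function is zero, and its first variation is
$$\frac{db}{s+1}+\frac{\theta}{s-a}\Big(\frac{df}{s+1}+de\Big).$$
Apply (10) to its partial fractions and let $a\uparrow0$. This gives
$$F(K^\theta)=6,\qquad dF=\frac\theta3\,df-\frac13\,db .$$
It follows that
$$G=\begin{bmatrix}1+\theta^2&\theta\\\theta&2\end{bmatrix},\qquad k=\frac{\theta^2}{3(\theta^2+2)}\ge\frac19,\qquad 0<h=\frac k\theta\le\frac13 .$$
Condition (3) holds, so $K^\theta$ is a trap.

In the notation of Section A.4, the arithmetic–geometric mean inequality gives
$$\Psi\ \ge\ \frac\mu9-\frac{|\pi|}3+\frac{14\theta^2\pi^2}{\mu}\ \ge\ \frac{\mu+\theta|\pi|}{18}.$$
Also
$$z^\top G^{-1}z=\frac{\mu^2+(\mu-\theta\pi)^2+\pi^2}{\theta^2+2}\le\frac{4(\mu+\theta|\pi|)^2}{\theta^2}.$$
Thus $\Lambda\ge\theta/36$. Fix $\theta=72/\sigma$. For small $\rho$, (7) yields
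$$\sigma|\nabla J|\ge1\qquad\text{on }\mathcal N_\rho. \tag{11}$$

The vector $\nabla F-k\nabla\mu-h\nabla\pi$ at $K^\theta$ has squared norm
$$\frac19+\frac{\theta^2}{9(\theta^2+2)}<\frac14 .$$
By the strict inequality (3), we have $k\mu+h\pi+\varphi\ge0$ at all stabilizing controllers near $K^\theta$. After reducing $\rho$, a first-order expansion of $F-k\mu-h\pi$ therefore gives
$$J(K)\ge6-\tfrac12|K-K^\theta|\qquad\text{for }K\in\mathcal K_2,\ |K-K^\theta|<\rho. \tag{12}$$

Set $\bar\eta=\sigma\rho^2/28$. Take $K_0\in\mathcal N_\delta$, with $\delta$ small enough that $J(K_0)\le7$. By (4), every step has squared length at most $7\bar\eta/\sigma=\rho^2/4$. Put
$$\varepsilon_0=|K_0-K^\theta|+J(K_0)-6=O(\delta).$$

We claim that, for small $\delta$, every $K_j$ lies in $\mathcal N_\rho$ and satisfies $|K_j-K^\theta|\le2\varepsilon_0$. For $j=0$ this follows from (12). Suppose that it holds up to index $j$. The bound on the step gives $|K_{j+1}-K^\theta|<\rho$. By (4), (11) and (12),
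$$\sum_{i=0}^{j}|K_{i+1}-K_i|\ \le\ J(K_0)-J(K_{j+1})\ \le\ J(K_0)-6+\tfrac12|K_{j+1}-K^\theta|. \tag{13}$$
The triangle inequality now gives $|K_{j+1}-K^\theta|\le2\varepsilon_0$. Finally,
$$\varphi(K_{j+1})\le J(K_0)-F(K_{j+1})=O(\delta),$$
with a constant independent of $j$. Hence $K_{j+1}\in\mathcal N_\rho$, which proves the claim.

By (13), the sequence has finite length and converges. By (12), its cost is always at least $6-\varepsilon_0$, which exceeds $6-\varepsilon$ for small $\delta$.

If the limit were stabilizing, $J$ would be smooth near it, and the step sizes chosen by backtracking would be bounded away from zero. By (11), the step lengths would then be bounded away from zero as well, contradicting convergence. $\square$
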